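# Learning Generalized Additive Models without a Margin from Nondegenerate Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai showed that a generalized additive model with an unknown monotone link can be learned in time polynomial in the Lipschitz constant of the link times the total variation of the components. This product acts as an inverse margin, and it is exponentially large or infinite for many simple models. We remove it under two conditions on the regressors.

First, suppose that each regressor has a bounded conditional density given the others. This holds after a small random perturbation of any distribution on the cube. Then every model with a monotone link and bounded, piecewise monotone components is learnable in time polynomial in the total number of pieces, the density bound, and the inverse accuracy. No continuity is required, and the size of the components does not enter. Some condition on the regressors is necessary for this class, even with unlimited computation.

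Second, suppose that the components are step functions with unknown knots, or splines with unknown knots on regressors of finite precision. Then a condition on *pairs* of regressors suffices, for example polynomially bounded mean square contingency. In particular, weighted votes of decision stumps can then be learned without a margin. Both results use one improper learning algorithm.

## 1 Introduction

A generalized additive model (GAM) relates regressors $X=(X_1,\dots,X_d)$ to a response $Y\in[0,1]$ by

$$f(x)=\mathbf E[Y\mid X=x]=u(g(x)),\qquad g(x)=v_1(x_1)+\dots+v_d(x_d).$$

The link $u:\mathbb R\to[0,1]$ is nondecreasing. The link and the components $v_i$ are unknown, and we wish to estimate $f$ from independent examples.

Kalai (2004, 2005) proved that regression graphs do this efficiently under every distribution of $X$. If $u$ is $k$-Lipschitz and the total variations of the $v_i$ sum to $V$, the squared error after $n$ examples is $\tilde O((1+kV)n^{-1/7})$.

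As with the perceptron, this guarantee needs a margin. The product $kV$ is exponential in $d$ for some halfspaces on the Boolean cube (Håstad, 1994). It is infinite if a risk jumps when a continuous score crosses a threshold. Halfspaces can nevertheless be learned without a margin, by linear programming. We ask whether the same is true of the infinite-dimensional class of GAMs.

We measure variation after applying the link. Let

$$W=\sum_{i=1}^d W_i,\qquad W_i=\sup_{y\in\mathbb R}\ \mathrm{TV}\big(t\mapsto u(y+v_i(t))\big),$$

where TV denotes total variation. Always $W\le kV$. If the components are monotone, then $W\le d$, however steep or discontinuous they and the link may be. If they are piecewise monotone, then $W$ is at most twice the total number of pieces.

Call $X\in[0,1]^d$ **$C$-smooth** if, for each $i$, the conditional distribution of $X_i$ given the other coordinates has density at most $C$.

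**Theorem 1.** *Let $(X,Y)$ follow a GAM with $C$-smooth $X$, an arbitrary nondecreasing link, and bounded measurable components. Given $\epsilon\in(0,1)$, $C$, and an integer $K\ge\max\{d,W\}$, the algorithm of Section 3 outputs a predictor $\hat f$ with*

$$\mathbf E\,|\hat f(X)-f(X)|\le\epsilon .$$

*The number of examples, and the time to construct and evaluate $\hat f$, are polynomial in $KC/\epsilon$.*

The expectation is over the training data, the algorithm's coins, and the test point. The same bound follows for the squared error, and Markov's inequality gives a high-probability version. No bound on the size of the $v_i$ enters the guarantee.

Smoothness permits strong dependence. For any random vector $Z\in[0,1]^d$ and an independent uniform $\xi\in[0,1]^d$, the vector $(Z+\sigma\xi)/(1+\sigma)$ is $(1+1/\sigma)$-smooth. Discrete regressors are also covered. If $Z\in\{0,\dots,A-1\}^d$ has any distribution, the learner can replace it by the $A$-smooth vector $(Z+\xi)/A$.

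### 1.1 Free knots

In practice the components are often step functions or splines whose knots must be found from the data. A weighted vote of decision stumps is one example. For such models we need only that no *single* regressor nearly determines another.

Let $U_i$ be the quantile of $X_i$, with ties broken independently at random, so that $U_i$ is uniform on $[0,1]$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_N$, and for $d\ge2$ define

$$\kappa(N)=\max_{i\ne k}\ N\sum_{j,l=1}^N\mathbf P[U_i\in I_j,\ U_k\in I_l]^2 .$$

This is the chance that two independent examples share a quantile interval in coordinate $k$, given that they share one in coordinate $i$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $(X,Y)$ follow a GAM with an arbitrary nondecreasing link. Suppose that the components are piecewise polynomials of degree less than $q$, with $K$ pieces in total and arbitrary knots and coefficients. If $q=1$, the regressors may be real, and we put $b=0$. If $q>1$, assume that they are $b$-bit nonnegative integers. Let $\epsilon\in(0,1)$ and $H=\lceil 2Kq(b+1)/\epsilon\rceil$. Given these parameters and an integer $N\ge3$ such that*

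$$\kappa(N)\le (H\ln N)^{-c_0},$$

*the algorithm of Section 3 outputs $\hat f$ with $\mathbf E|\hat f(X)-f(X)|\le\epsilon$. The number of examples, and the time to construct and evaluate $\hat f$, are polynomial in $HN$.*

A classical condition implies this hypothesis. Let $\Phi$ be one plus the largest mean square contingency of two regressors, that is, the largest $\chi^2$-divergence of a bivariate marginal from the product of its marginals. Data processing gives $\kappa(N)\le\Phi/N$, so the running time is polynomial in $H\Phi$. For a Gaussian copula with correlations at most $r$ in absolute value, $\Phi\le1/(1-r^2)$. Nothing is assumed about three or more regressors together, and they may satisfy exact additive relations.

### 1.2 Related work

The Isotron and its successors (Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2025) improve or extend Kalai's guarantee in several ways. Their bounds remain polynomial in a Lipschitz constant times a norm. Wang et al. (2025) allow discontinuous monotone links and adversarial label noise, for a linear index with Gaussian regressors.

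In statistics, Horowitz and Mammen (2007) obtain optimal rates for smooth GAMs with unknown link, using a nonconvex least squares estimator. Chen and Samworth (2016) treat shape-constrained components with a known link. We know of no earlier polynomial-time algorithm for the class in either theorem.

For a fixed finite set of features, Blum et al. (1998) removed the margin from the learning of noisy halfspaces by deleting outliers. Dunagan and Vempala (2004) and Diakonikolas et al. (2021) developed this approach further. Our use of leverages and determinants comes from that work, and Section 2 explains why it does not suffice here. Blum and Dunagan (2002) showed that perturbing the data creates a margin for a linear index. For a GAM it need not, since the components may be locally constant.

Bounded mean square contingency makes conditional expectation operators Hilbert–Schmidt. This fact underlies the analysis of Breiman and Friedman (1985), and Lemma 2 uses a finite version of it. Additive near-relations among regressors are known as *concurvity* (Buja et al., 1989). Our outer loop boosts on the level sets of the current predictor, as in Kalai's work and in multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023).

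## 2 GAMs and the role of the design

Kalai's theorem assumes nothing about the distribution of $X$. Theorem 1 must assume something, and the pairwise condition of Theorem 2 would not be enough.

**Observation 1.** *There is a distribution on $[0,1]^3$ with $\Phi=2$ under which no finite sample size suffices to learn all GAMs with monotone components to absolute error $1/4$.*

*Proof.* Let $X_1,X_2$ be independent and uniform, and let $X_3=(X_1+X_2)/2$. Direct integration gives $\Phi=2$. For any $\ell$-Lipschitz $r:[0,1]\to[0,1]$, the components $\ell x_1+r(x_1)$, $\ell x_2$ and $-2\ell x_3$ are monotone. Their sum is $r(X_1)$, and we take $u$ to be the identity on $[0,1]$. Let $r$ equal an independent random bit on the middle nine tenths of each of $m$ equal intervals, and interpolate linearly. A sample of size $n$ depends on at most $2n$ bits, so the expected error is at least $0.45(1-2n/m)$. Now take $m$ large. ∎

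Monotonicity of the link is also needed if learning parity with noise is hard. Kalai's reduction uses Boolean regressors, which can be made 2-smooth.

The natural way to remove the margin is to round each coordinate to $N$ cells. For step functions this gives a linear index with $dN$ features, which is wrong on about a $K/N$ fraction of the data. After outlier removal, a linear function in dimension $dN$ may still have nearly all its mass on a $1/(dN)$ fraction of the data. Thus the points misdescribed by rounding may carry the entire signal. Refining the grid does not help, since the ratio of the two fractions is always $dK$.

We get around this as follows. Up to a remainder of small effective dimension, an additive function is the sum of its projections onto individual cells. We remove outliers for the remainder, which is far cheaper than doing so for the whole space. Any large value that survives is then due to particular cells, and we can round the true component on each such cell so that this value does no harm.

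## 3 Trimmed Additive Fits: Definitions and Learning

The main procedure receives regressors $X^1,\dots,X^n$ and responses $y\in[0,2]^n$. It estimates $f$ at these $n$ points. We identify points with their indices, and functions on a set of points with vectors. Inner products and norms are unnormalized sums, and $\|\cdot\|$ is the Euclidean norm.

Each coordinate divides the points into $N$ **cells**. Put $s=n/N$.

* In *Setting I* (Theorem 1), the cells are given by $N$ equal subintervals of $[0,1]$. We put $q=1$ and $b=0$.
* In *Setting II* (Theorem 2), we sort the coordinate, break ties at random, and take consecutive blocks of $s$ points. We put $C=1$.

Write $c_i(x)$ for the cell of $x$ in coordinate $i$. A point is **crowded** if two of its cells share more than $\gamma s$ points, where $\gamma$ is defined below.

Fix a set $\Omega$ of points. For a cell $c$ of coordinate $i$, consider the vectors in $\mathbb R^\Omega$ that vanish outside $c$ and are polynomials in $x_i$ of degree less than $q$ on $c$. Let $P_c$ be the orthogonal projection onto them. Let $P_i$ be the sum of the $P_c$ in coordinate $i$, which is again a projection. Let $\mathcal F(\Omega)$ be the sum of the ranges of the $P_i$, and let $\Pi$ be the projection onto it. The **concurvity matrix** is

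$$D=\Pi-\sum_{i=1}^dP_i .$$

It compares the joint least squares fit with the sum of the one-variable fits.

> **Clean($\Omega$).** While $P_c(x,x)>\beta/s$ for some cell $c$ and some $x\in\Omega$, delete $x$ and recompute the projections.
>
> **Trim($\Omega$).** Delete the crowded points and apply Clean, obtaining $\Omega_0$. For $t=0,\dots,T-1$, compute $D$ on $\Omega_t$, delete every point whose row of $D$ has squared norm greater than $\eta^2/s$, and apply Clean, obtaining $\Omega_{t+1}$.
>
> **Tests($p$).** Divide $[0,1]$ into $B=\lceil32/\epsilon\rceil$ equal intervals. Group the points into *buckets* according to the interval containing $p(x)$. For each nonempty bucket $\Omega$, run Trim. List $\mathbf 1_\Omega/\sqrt{|\Omega|}$ and an orthonormal basis of each $\mathcal F(\Omega_t)$, extended by zero. Also list the negatives of these vectors.
>
> **Main loop.** Begin with $p\equiv1/2$, and repeat the following at most $R=\lceil\rho^{-2}\rceil+1$ times. Look for $\psi\in\mathrm{Tests}(p)$ with $\langle y-p,\psi\rangle\ge\frac34\rho\sqrt n$. If there is none, stop. Otherwise add $\frac12\rho\sqrt n\,\psi$ to $p$ and clip its entries to $[0,1]$. Return $p$.

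*Figure 1: The main procedure. All choices are made by a fixed rule.*

**Prediction.** Draw $n-1$ examples. Independently replace each response $Y$ by $2Y$ or by $0$, with equal probability. Choose a uniformly random position $j\in[n]$, and fix the coins used to break ties. To evaluate $\hat f(x)$, insert $(x,0)$ at position $j$, run the main procedure, and return entry $j$ of $p$.

**Parameters.** We take

$$\tau=\frac{\epsilon^3}{10^4},\qquad \lambda=q+q^2\ln(nq4^{qb}),\qquad\beta=\frac{3d\lambda}\tau,\qquad \Lambda=7\sqrt{dC\beta},\qquad\Gamma=2d\Lambda\sqrt\beta,$$

$$\eta=\frac{\epsilon}{256KC\Lambda\Gamma},\qquad\gamma=\frac{\tau\eta^2}{3Td^2\beta^2},\qquad\rho=\frac{\epsilon}{16\Gamma N\sqrt{dq}}.$$

The number $T$ is specified in Section 4.2 for Setting I and in Section 5 for Setting II. It does not depend on $\eta$, $\gamma$ or $N$. Each of $\beta,\Gamma,T,1/\eta,1/\gamma$ is at most a fixed polynomial in $K,C,q,b,1/\epsilon$ and $\ln n$.

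Let $c_1$ be a sufficiently large absolute integer. In Setting I take $n=\lceil2KC/\epsilon\rceil^{c_1}$ and $N=\lceil2C^2/\gamma\rceil$. In Setting II take $n=(HN)^{c_1}$. The parameters depend on $n$ only through $\ln n$. So, for large $c_1$, the sample size exceeds any prescribed polynomial in $K,C,T,N,1/\gamma$ and $1/\rho$.

In both settings $N\ge1/\gamma$; for Setting II this is checked in Section 5. We will use the consequences

$$d\sqrt{\beta\gamma}\le\eta,\qquad 4KCs\le\tau n. \tag{1}$$

**Runtime.** There are at most $R$ iterations, each with at most $B$ buckets. For each bucket the projections are computed $O(n+T)$ times. The runtime is therefore polynomial. As in Kalai's analysis, arithmetic operations have unit cost, and we count square roots among them.

## 4 GAM Analysis

This section proves Theorem 1. Lemmas 2, 3, 5 and 8 apply to both settings.

In Setting I, let $v_c^-$ and $v_c^+$ be the infimum and supremum of the component on the interval defining cell $c$. Put $g^\pm(x)=\sum_iv^\pm_{c_i(x)}$, and let $g^\pm_{-i}$ be the same sum without coordinate $i$. Call the regressors **regular** if the following hold.

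* **(R1)** Every cell has at most $2Cs$ points. Two cells of different coordinates share at most $2C^2s/N$ points. In particular, no point is crowded.
* **(R2)** $\sum_x[u(g^+(x))-u(g^-(x))]\le4KCs$.
* **(R3)** For each cell $c$ of coordinate $i$ and each $e\in\{v_c^-,v_c^+\}$,
$$\sum_{x\in c}\big[u(e+g^+_{-i}(x))-u(e+g^-_{-i}(x))\big]\le4KC^2s/N.$$
* **(R4)** For each cell $c$ and each $a\in\mathbb R^{dN}$, if the event $\{x\in c,\ |\sum_ia_{c_i(x)}|\le1\}$ contains at least $s/\beta$ sample points, then it has probability at least $1/(2\beta N)$.

**Lemma 1.** *In Setting I, the regressors are regular with probability at least $1-\epsilon$.*

The proof is in Appendix A. We next describe what trimming achieves.

**Lemma 2.** *Suppose that at most $\tau n/3$ points are crowded. Then Trim deletes at most $\tau n$ points from any bucket.*

*Moreover, let $t<T$ and $h\in\mathcal F(\Omega_t)$. Using the operators on $\Omega_t$, put $z=Dh$ and $w_c=P_ch$. Then $h=z+\sum_cw_c$, and*

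$$|z(x)|\le\frac{\eta\|h\|}{\sqrt s}\ \text{ on }\Omega_{t+1},\qquad\|w_c\|_\infty\le\sqrt{\frac\beta s}\,\|w_c\|,\qquad\sum_{c\text{ in coordinate }i}\|w_c\|^2\le\|h\|^2. \tag{2}$$

*Proof.* The decomposition holds because $\Pi h=h$. The first bound in (2) is the Cauchy–Schwarz inequality applied to a row of $D$. The second follows from $|w_c(x)|\le\sqrt{P_c(x,x)}\,\|w_c\|$. The third says that $\|P_ih\|\le\|h\|$.

We now count the deletions made by Clean. Fix a cell of coordinate $i$, and consider the $q\times q$ matrix $\sum_xm_xm_x^\top$ over its remaining points, where $m_x=(1,x_i,\dots,x_i^{q-1})$. It has integer entries. The product of its nonzero eigenvalues is therefore a positive integer, and it is at most $(nq4^{qb})^q$.

Deleting a point of leverage $\ell=P_c(x,x)<1$ preserves the rank and multiplies this product by $1-\ell\le e^{-\ell}$. Deleting a point of leverage one lowers the rank. Hence the leverages of all points deleted from the cell, taken one at a time, sum to at most $\lambda$. Over the whole of Trim, Clean therefore deletes at most $dN\cdot\lambda s/\beta=\tau n/3$ points.

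It remains to count the large rows of $D$. Since $\Pi P_i=P_i$ and $\operatorname{rank}\Pi\le\sum_i\operatorname{rank}P_i$,

$$\|D\|_F^2=\operatorname{tr}\Pi-\sum_i\operatorname{tr}P_i+\sum_{i\ne k}\operatorname{tr}(P_iP_k)\le\sum_{i\ne k}\operatorname{tr}(P_iP_k).$$

On $\Omega_t$, the entries of $P_i$ are at most $\beta/s$ in absolute value, and they vanish between different cells. Each point shares both its $i$th and $k$th cells with at most $\gamma s$ points. Thus $\operatorname{tr}(P_iP_k)\le n\cdot\gamma s\cdot\beta^2/s^2$. It follows that at most $d^2\gamma\beta^2n/\eta^2=\tau n/(3T)$ rows are too large in each round. Adding the three kinds of deletion proves the lemma. ∎

### 4.1 Existence of a correlated test

Kalai uses the Lipschitz condition to bound the covariance of the index with the regression function. The next lemma is a substitute that does not depend on scale. Write $r_+$ and $r_-$ for the positive and negative parts of $r$.

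**Lemma 3.** *Let $h$ and $r$ be vectors on a finite set $S$. Suppose that $r$ is a nondecreasing function of $h$, that $rh\ge0$ pointwise, and that $\sum r_+$ and $\sum r_-$ are both at least $\alpha|S|$. Then $\langle r,h\rangle\ge\alpha\|h\|_1$.*

*Proof.* We have $rh=r_+h_++r_-h_-$. The vectors $r_+$ and $h_+$ are similarly ordered, so Chebyshev's sum inequality gives $\sum r_+h_+\ge(\sum r_+)(\sum h_+)/|S|$. The same holds for the negative parts. ∎

In Setting I, call a function $\tilde g(x)=\sum_ia_{c_i(x)}$ **admissible** if $a_c\in[v_c^-,v_c^+]$ for all $c$. These are the possible roundings of $g$, and they are used only in the analysis. By (R2) and (1), every admissible $\tilde g$ satisfies

$$\sum_x|u(\tilde g(x))-f(x)|\le4KCs\le\tau n. \tag{3}$$

The next lemma chooses a rounding whose errors do little harm.

**Lemma 4.** *Assume Setting I with regular regressors. Let $\theta\in\mathbb R$ and $t<T$. Suppose that $h_0\in\mathcal F(\Omega_t)$ agrees with $\tilde g-\theta$ on $\Omega_{t+1}$, for some admissible $\tilde g$. Then there is an admissible $g'$ such that the restriction $h$ of $g'-\theta$ to $\Omega_{t+1}$ satisfies*

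$$\|h\|_\infty\le2d\sqrt{\beta/s}\,\|h_0\|,\qquad\langle u(g')-f,\,h\rangle\le8KC\eta\sqrt s\,\|h_0\|. \tag{4}$$

*Proof.* Write $h_0=z+\sum_cw_c$ as in Lemma 2, and let $\omega_c$ be the constant value of $w_c$ on its cell. Let $a_c$ be the coefficients of $\tilde g$. Define $g'$ by taking $a'_c$ to be the point of $[v_c^-,v_c^+]$ nearest to $a_c-\omega_c$. With $\omega'_c=\omega_c+a'_c-a_c$, we have on $\Omega_{t+1}$

$$h=z+\sum_c\omega'_c\mathbf 1_c,\qquad|\omega'_c|\le|\omega_c|.$$

The first bound in (4) follows from (2).

For the second bound, (2) and (3) show that $z$ contributes at most $4KC\eta\sqrt s\,\|h_0\|$. Now consider a cell $c$ of coordinate $i$. If $\omega'_c>0$, then $a'_c=v_c^-$. For $x\in c$ this gives

$$u(g'(x))-f(x)\le u(v_c^-+g^+_{-i}(x))-u(v_c^-+g^-_{-i}(x)).$$

If $\omega'_c<0$, then $a'_c=v_c^+$, and the corresponding bound holds for $f(x)-u(g'(x))$. In either case (R3) bounds the contribution of $c$ by $4KC^2s|\omega'_c|/N$.

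By (2) and the Cauchy–Schwarz inequality, $\sum_c|\omega'_c|\le d\sqrt{N\beta/s}\,\|h_0\|$. The cells together therefore contribute at most

$$4KC\cdot d\sqrt{\beta C^2/N}\cdot\sqrt s\,\|h_0\|\le4KC\eta\sqrt s\,\|h_0\|,$$

using $C^2/N\le\gamma$ and (1). ∎

Lemma 4 is useful only if $h$ is not much smaller than $h_0$. To express this, let $\Omega$ be a bucket and let $p_0$ be the left endpoint of its interval. Call $\Omega$ **balanced** if

$$|\Omega|\ge\epsilon^2n/66\qquad\text{and}\qquad\sum_{\Omega}(f-p_0)_\pm\ge\tfrac{5\epsilon}{32}|\Omega|\ \text{ for both signs}.$$

For a balanced bucket, $\theta=\sup\{y:u(y)\le p_0\}$ is finite and lies between two values of $g$. Let $m_t$ be the least norm of $\tilde g-\theta$ on $\Omega_t$, over all admissible $\tilde g$.

Call round $t<T$ **stable** if there are an admissible $\tilde g$ and an $h_0\in\mathcal F(\Omega_t)$ such that $h_0=\tilde g-\theta$ on $\Omega_{t+1}$ and $\|h_0\|\le\Lambda m_{t+1}$.

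**Lemma 5.** *In either setting, suppose that at most $\tau n/3$ points are crowded, that (3) and the conclusion of Lemma 4 hold, and that every balanced bucket has a stable round. If $p\in[0,1]^n$ and $\|f-p\|_1>\epsilon n$, then some $\psi\in\mathrm{Tests}(p)$ has $\langle f-p,\psi\rangle\ge\rho\sqrt n$.*

*Proof.* By averaging, some bucket satisfies

$$\sum_\Omega|f-p|>\frac\epsilon2|\Omega|+\frac{\epsilon n}{2B}.$$

In particular $|\Omega|\ge\epsilon^2n/66$. If $|\sum_\Omega(f-p)|\ge\epsilon|\Omega|/8$, then one of $\pm\mathbf 1_\Omega/\sqrt{|\Omega|}$ is the required test. Otherwise both sums $\sum_\Omega(f-p)_\pm$ are at least $3\epsilon|\Omega|/16$. Since $|p-p_0|\le\epsilon/32$ on $\Omega$, the bucket is balanced.

Take a stable round $t$, and obtain $g'$ and $h$ from Lemma 4. Put $r=u(g')-p_0$ on $\Omega_{t+1}$. Trimming and replacing $f$ by $u(g')$ change each of the sums of positive and negative parts by at most $2\tau n\le\epsilon|\Omega|/32$. Hence $\sum r_\pm\ge\epsilon|\Omega|/8$. In particular $r$ is not constant, so $h\ne0$. The definition of $\theta$ gives $rh\ge0$, and Lemma 3 yields

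$$\langle r,h\rangle\ge\tfrac\epsilon8\|h\|_1 .$$

Since $g'$ is admissible, $\|h_0\|\le\Lambda m_{t+1}\le\Lambda\|h\|$. The first bound in (4) now gives

$$\|h\|_1\ge\frac{\|h\|^2}{\|h\|_\infty}\ge\frac{\sqrt s\,\|h\|}{\Gamma}.$$

The second bound in (4) gives $\langle u(g')-f,h\rangle\le8KC\eta\Lambda\Gamma\|h\|_1=\frac\epsilon{32}\|h\|_1$. Therefore

$$\langle f-p,h\rangle=\langle r,h\rangle-\langle p-p_0,h\rangle-\langle u(g')-f,h\rangle\ge\frac\epsilon{16}\|h\|_1\ge\frac{\epsilon\sqrt s}{16\Gamma}\|h\|.$$

The vector $h$ lies in $\mathcal F(\Omega_{t+1})$, which has dimension at most $dqN$. So some basis vector or its negative has inner product at least $\epsilon\sqrt s/(16\Gamma\sqrt{dqN})=\rho\sqrt n$ with $f-p$. ∎

### 4.2 Existence of a stable round

Throughout this subsection we assume Setting I with regular regressors. The true index may take values on arbitrarily many scales, so $m_t$ could fall sharply in every round. We will instead find a round that is stable for all additive functions at once.

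Let $A_t:\mathbb R^{dN}\to\mathbb R^{\Omega_t}$ send $a$ to $(\sum_ia_{c_i(x)})_x$. Its range is $\mathcal F(\Omega_t)$. Call a cell *active at $t$* if it meets $\Omega_t$. After Clean, an active cell contains at least $s/\beta$ points of $\Omega_t$. Put $\delta=(dn)^{-2dC\beta}$.

**Lemma 6.** *For every $t$ and $a$, the distance from $a$ to $\ker A_t$ is at most $\|A_ta\|/\delta$.*

An integrality argument alone would give this with $\ln(1/\delta)$ proportional to $N$, which is too weak for us. Smoothness removes the dependence on $N$.

*Proof.* By scaling, assume $\|A_ta\|\le1$. We may also set $a$ to zero on inactive cells.

Fix a coordinate $i$, and let $G=\sum_{k\ne i}a_{c_k(X)}$ for a fresh $X$. For each active cell $c$ of coordinate $i$, (R4) and smoothness give

$$\frac1{2\beta N}\le\mathbf P\big[X\in c,\ |a_c+G|\le1\big]\le\frac CN\,\mathbf P\big[|a_c+G|\le1\big].$$

The events on the right are disjoint for values $a_c$ that are more than 2 apart. A maximal set of such values therefore has at most $M=2C\beta$ members.

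Round each active $a_c$ to a member of this set within distance 2, and call the result $a^\circ$. Then

$$\|a-a^\circ\|\le2\sqrt{dN},\qquad\|A_ta^\circ\|\le(2d+1)\sqrt n .$$

We can write $a^\circ=E\nu$, where $\nu$ lists the at most $dM$ chosen values and the zero-one matrix $E$ assigns them to cells. Note that $\|E\|\le\sqrt N$.

The matrix $(A_tE)^\top A_tE$ has integer entries, order at most $dM$, and trace at most $dn$. Its nonzero eigenvalues have product at least one, so each is at least $(dn)^{-dM}$. Hence $\nu$ is within $(2d+1)\sqrt n\,(dn)^{dM/2}$ of $\ker(A_tE)$. The distance from $a$ to $\ker A_t$ is thus at most

$$2\sqrt{dN}+(2d+1)\sqrt{nN}\,(dn)^{dM/2}\le(dn)^{dM}=1/\delta.\qquad∎$$

We can now specify the number of rounds:

$$J=\lceil32C^2d^2\beta^2\rceil,\qquad T_0=1+\big\lceil J\log_{4/3}(1+2dCn/\delta^2)\big\rceil,\qquad T=JT_0 .$$

**Lemma 7.** *For every bucket there is a $t<T$ such that each $h\in\mathcal F(\Omega_{t+1})$ has an extension $h_0\in\mathcal F(\Omega_t)$ with $\|h_0\|\le\Lambda\|h\|$. Consequently, every balanced bucket has a stable round.*

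*Proof.* Divide the rounds into $J$ consecutive windows of length $T_0$. In some window $[t_0,t_1]$, at most $n/J$ points are deleted. All times below lie in this window.

*Step 1: the ill-conditioned directions lie in one small space.* Let $O_t$ be the off-diagonal part of $A_t^\top A_t$. By (R1), its entries lie in $[0,2C^2s/N]$, and they sum to at most $d^2n$. The matrix $O_t-O_{t_1}$ has the same form, but is built from at most $n/J$ points. Thus

$$\|O_{t_1}\|_F^2\le2C^2d^2s^2,\qquad\|O_t-O_{t_1}\|_F^2\le\frac{2C^2d^2s^2}J\le\Big(\frac s{4\beta}\Big)^2 .$$

Let $\mathcal S$ be spanned by the eigenvectors of $O_{t_1}$ with eigenvalue below $-s/(4\beta)$, and let $\pi$ be the orthogonal projection onto $\mathcal S$. Then $\dim\mathcal S\le J$, and vectors in $\mathcal S$ are supported on cells active at $t_1$.

The diagonal of $A_t^\top A_t$ is at least $s/\beta$ on active cells. So if $a$ is supported on cells active at $t$ and $\pi a=0$, then

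$$\|A_ta\|^2\ge\frac s{2\beta}\|a\|^2. \tag{5}$$

For every $a$, (R1) also gives $\|A_ta\|^2\le2dCs\|a\|^2$.

*Step 2: in some round these directions do not shrink much.* Define a quadratic form on $\mathcal S$ by

$$Q_t(\nu)=\min\{\|A_ta\|^2:\ \pi a=\nu\}.$$

These forms are nonincreasing in $t$, and $Q_t(\nu)\le2dCn\|\nu\|^2$. The kernel of $Q_t$ is $\pi(\ker A_t)$. If $\nu$ is orthogonal to this kernel and $\pi a=\nu$, then $a$ is at distance at least $\|\nu\|$ from $\ker A_t$. Lemma 6 then gives $Q_t(\nu)\ge\delta^2\|\nu\|^2$.

Suppose that $Q_{t+1}(\nu)<Q_t(\nu)/2$ for some $\nu$. Since $\ker Q_t\subseteq\ker Q_{t+1}$, we may take $\nu$ orthogonal to $\ker Q_t$. Then

$$Q_{t+1}(\nu)+\delta^2\|\nu\|^2\le\tfrac34\big(Q_t(\nu)+\delta^2\|\nu\|^2\big).$$

Together with $Q_{t+1}\le Q_t$, this gives $\det(Q_{t+1}+\delta^2I)\le\frac34\det(Q_t+\delta^2I)$. Over the window the determinant can fall by a factor of at most $(1+2dCn/\delta^2)^J$. By the choice of $T_0$, some $t\in[t_0,t_1)$ therefore has $Q_t\le2Q_{t+1}$.

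*Step 3: the extension.* Let $h=A_{t+1}a$. Choose $a^*$ attaining $Q_t(\pi a)$, so that $\|A_ta^*\|\le\sqrt2\,\|h\|$. Let $e$ be the restriction of $a-a^*$ to the cells active at $t+1$. The support property of $\mathcal S$ gives $\pi e=0$. Also $A_{t+1}e=A_{t+1}(a-a^*)$, which has norm at most $(1+\sqrt2)\|h\|$. By (5),

$$\|e\|\le(1+\sqrt2)\sqrt{2\beta/s}\,\|h\|.$$

The vector $h_0=A_t(a^*+e)$ extends $h$, and

$$\|h_0\|\le\big(\sqrt2+2(1+\sqrt2)\sqrt{dC\beta}\big)\|h\|\le\Lambda\|h\|.$$

For the last claim of the lemma, apply this to an $h=\tilde g-\theta$ that attains $m_{t+1}$. ∎

### 4.3 Proof of Theorem 1

**Lemma 8.** *In either setting, fix regressors for which the conclusion of Lemma 5 holds for every $p$. Suppose that the responses are independent, lie in $[0,2]$, and have mean vector $f$. Then, with probability at least $1-\epsilon$, the main procedure returns $p$ with $\|f-p\|_1\le\epsilon n$.*

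*Proof.* Each list of tests has at most $F=2B(1+(T+1)dqN)$ members. The list is determined by the regressors and the tests chosen earlier. Hence at most $F^{R+2}$ unit vectors can ever appear, and this collection does not depend on the responses.

By Hoeffding's inequality, all these vectors satisfy $|\langle y-f,\psi\rangle|\le\rho\sqrt n/4$, except with probability $2F^{R+2}e^{-\rho^2n/32}$. This is at most $\epsilon$ by the choice of $n$.

On this event every chosen test has $\langle f-p,\psi\rangle\ge\rho\sqrt n/2$. The update then decreases $\|f-p\|^2$ by at least $\rho^2n/4$, and clipping cannot increase it. Initially $\|f-p\|^2\le n/4$, so there are at most $\rho^{-2}<R$ updates. The loop therefore stops because no test qualifies. At that point no test has $\langle f-p,\psi\rangle\ge\rho\sqrt n$, and Lemma 5 gives the claim. ∎

*Proof of Theorem 1.* We use a leave-one-out argument, as in Haussler et al. (1994). Run the main procedure on $n$ independent examples, with each response doubled or zeroed by a fair coin. The new responses still have conditional mean $f$. By Lemmas 1, 4, 5, 7 and 8, we have $\mathbf E\|f-p\|_1\le3\epsilon n$.

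The expected error at a uniformly random position $j$ is thus at most $3\epsilon$. Condition on the event that coin $j$ zeroed its response. This event has probability $1/2$ and is independent of $j$ and of the examples. The conditioned experiment is exactly the evaluation of $\hat f$ at a fresh point. Hence $\mathbf E|\hat f(X)-f(X)|\le6\epsilon$. Running the algorithm with $\epsilon/6$ proves the theorem. ∎

## 5 Free knots

In Setting II we no longer have Lemma 6. In its place we use the fact that a model with $K$ pieces has a representation with a bounded number of scales. Put

$$L=\log_2\big(dq\,(Kq)!\,2^{qb(Kq+1)}\big),\qquad T=\lceil L+\log_2n\rceil+3.$$

**Lemma 9.** *In Setting II, the model can be rewritten, with the same pieces, the same degree bound and the same $f$, so that $\sum_i\sup|v_i|\le2^L$, and $|g(x)-g(x')|\ge1$ whenever $f(x)\ne f(x')$.*

*Proof.* Write $g(x)=\langle\nu,\phi(x)\rangle$, where $\phi(x)$ lists the $Kq$ products of a piece indicator and a monomial. This vector takes finitely many values, and its entries are integers in $[0,2^{qb}]$.

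For a new coefficient vector $\nu'$, require that $\langle\nu',\phi(x)-\phi(x')\rangle$ be at least one when $g(x)>g(x')$, and zero when $g(x)=g(x')$. A multiple of $\nu$ satisfies this finite system. Choose a basic solution of the equations defining a minimal face of the feasible set. By Cramer's rule, its entries are at most $(Kq)!\,2^{qb\cdot Kq}$ in absolute value.

The new index $\langle\nu',\phi\rangle$ obeys the stated bounds and orders the points as $g$ does, including ties. Hence $f$ is a nondecreasing function of it, which we extend to a nondecreasing link on $\mathbb R$. ∎

*Proof of Theorem 2.* Use the representation of Lemma 9. We verify the hypotheses of Lemma 5.

*Few points are crowded.* Put $\kappa_0=\epsilon\gamma\tau/(243d^2)$. Since $\ln n=c_1\ln(HN)$, a large enough $c_0$ ensures that $\kappa(N)\le\kappa_0$. The Cauchy–Schwarz inequality gives $\kappa(N)\ge1/N$. Thus $N\ge1/\gamma$, as claimed in Section 3.

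By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\epsilon$ the empirical distribution function of every $U_i$ is within $1/(2N)$ of the uniform one. Then the $j$th cell of each coordinate lies within $I_{j-1}\cup I_j\cup I_{j+1}$.

For two coordinates, let $n_{jl}$ count the points whose quantiles lie in $I_j\times I_l$. On the event above, their cells satisfy $\sum_{c,c'}|c\cap c'|^2\le81\sum_{j,l}n_{jl}^2$. Also $\mathbf E\sum_{j,l}n_{jl}^2\le n+n^2\kappa_0/N$.

The number of crowded points is at most the sum of $|c\cap c'|^2/(\gamma s)$ over all unordered pairs of cells in different coordinates. Since $n\ge N/\kappa_0$, on this event it is bounded by a random variable of mean at most $81d^2\kappa_0n/\gamma=\epsilon\tau n/3$. By Markov's inequality, at most $\tau n/3$ points are crowded, except with total probability $2\epsilon$.

*Admissible functions.* Call a cell *split* if its points do not all lie in one piece of the component. There are at most $K$ split cells, so their union $\mathcal U$ has at most $Ks$ points. An admissible function is now one obtained from $g$ by replacing the component on each split cell by an arbitrary polynomial of degree less than $q$. It equals $g$ outside $\mathcal U$, so (3) holds.

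*The conclusion of Lemma 4.* Given $\tilde g$ and $h_0=z+\sum_cw_c$, form $g'$ by subtracting from $\tilde g$ the polynomial $w_c$ on every split cell $c$. Then $g'$ is admissible, and on $\Omega_{t+1}$

$$h=z+\sum_{c'\text{ not split}}w_{c'} .$$

The first bound in (4) follows from (2).

For the second, $\langle u(g')-f,h\rangle\le\sum_{x\in\mathcal U\cap\Omega_{t+1}}|h(x)|$. Fix a split cell $c$. The term $z$ contributes at most $\eta\sqrt s\,\|h_0\|$ on $c$. No point of $\Omega_t$ is crowded, so the cells $c'$ of any one other coordinate satisfy $\sum_{c'}|c\cap c'\cap\Omega_t|^2\le\gamma s^2$. By (2) and the Cauchy–Schwarz inequality, they contribute at most

$$\sum_{c'}|c\cap c'\cap\Omega_t|\,\sqrt{\beta/s}\,\|w_{c'}\|\le\sqrt{\beta\gamma s}\,\|h_0\|.$$

Summing over coordinates and split cells, and using (1), gives the bound $2K\eta\sqrt s\,\|h_0\|$.

*A stable round.* Let $\Omega$ be balanced. Using the zero polynomial on split cells shows that $m_0\le2^{L+1}\sqrt n$. After discarding the trimmed points and $\mathcal U$, at most $2\tau n$ points in all, $f-p_0$ still takes both signs on $\Omega$. By Lemma 9, every admissible function therefore has two values on $\Omega_T$ that differ by at least one. Hence $m_T\ge1/2$.

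By the choice of $T$, some $t<T$ has $m_t\le2m_{t+1}$. Taking $h_0$ to attain $m_t$ shows that this round is stable.

Lemmas 5 and 8 now give $\mathbf E\|f-p\|_1\le4\epsilon n$. The argument of Section 4.3 bounds the prediction error by $8\epsilon$. Running the algorithm with $\epsilon/8$, and increasing $c_0$ accordingly, proves the theorem. ∎

## 6 Conclusions

For regressors with bounded conditional densities, monotonicity of the link and of the components is enough to learn a GAM in polynomial time. For step functions with free knots, and for splines with free knots on regressors of finite precision, a condition on bivariate marginals is enough. Neither result needs a margin or a lower bound on the eigenvalues of the design.

We have not optimized the polynomials, and their degrees are large. The predictor is not itself a GAM, so it does not provide estimates of the components.

We also do not know whether Theorem 2 needs any condition on the regressors. Its class has finitely many parameters, so the obstruction in Observation 1 does not apply. Removing the condition would give a polynomial-time PAC learner for halfspaces in the infinite attribute model of Blum (1992). Indeed, an example with at most $d$ attribute names can be written as $d$ integer regressors, and a halfspace in $k$ names is then a GAM whose components are step functions with at most $d(2k+1)$ pieces in total.

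## A Proof of Lemma 1

We first show that, for each coordinate $i$ and each $y\in\mathbb R$,

$$\sum_{c\text{ in coordinate }i}\big[u(y+v_c^+)-u(y+v_c^-)\big]\le2W_i. \tag{6}$$

Some care is needed, because the extrema may not be attained and $u$ may jump. Ignore the cells with $v_c^+=v_c^-$. Choose $\alpha>0$ at most $(v_c^+-v_c^-)/4$ for all the others. In the interval of each such cell, pick $t_c$ and $t'_c$ with $v_i(t_c)\ge v_c^+-\alpha$ and $v_i(t'_c)\le v_c^-+\alpha$. Let $\bar v_c=(v_c^++v_c^-)/2$. Since $u$ is nondecreasing,

$$u(y+v_c^+)-u(y+\bar v_c)\le u(y+\alpha+v_i(t_c))-u(y+\alpha+v_i(t'_c)),$$

$$u(y+\bar v_c)-u(y+v_c^-)\le u(y-\alpha+v_i(t_c))-u(y-\alpha+v_i(t'_c)).$$

The intervals are disjoint, so each right-hand side sums to at most $W_i$. This proves (6).

Now pass from $g^-(X)$ to $g^+(X)$ one coordinate at a time. The change in $u$ due to coordinate $k$ is

$$u\big(y+v^+_{c_k(X)}\big)-u\big(y+v^-_{c_k(X)}\big),$$

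where $y$ depends only on the other coordinates. Given those coordinates, each cell has probability at most $C/N$. By (6), the conditional mean of the change is at most $2W_kC/N$. Summing over $k$ shows that the sum in (R2) has mean at most $2KCs$.

For (R3), apply the same argument to the coordinates $k\ne i$. The event $X\in c$ is determined by the coordinates on which we condition, and it has probability at most $C/N$. So the sum in (R3) has mean at most $2KC^2s/N$. Smoothness also shows that the counts in (R1) have means at most $Cs$ and $C^2s/N$.

Thus (R1)–(R3) consist of $O(d^2N^2)$ bounds on sums of $n$ independent $[0,1]$-valued variables. Each bound exceeds the corresponding mean by at least $n/N^2$. By Hoeffding's inequality, they all hold except with probability $O(d^2N^2)e^{-2n/N^4}\le\epsilon/2$.

Finally, each event in (R4) is an intersection of three halfspaces in the $dN$ cell indicators. These events form a class of VC dimension $O(dN)$. By the Vapnik–Chervonenkis theorem, with probability at least $1-\epsilon/2$ all their empirical frequencies are within $1/(2\beta N)$ of their probabilities, once $n$ exceeds a fixed polynomial in $d,N,\beta$ and $1/\epsilon$. An event with at least $s/\beta$ sample points has frequency at least $1/(\beta N)$, so (R4) follows. ∎
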